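# Digital Goods Auctions with Any Number of Parties: Sharp Privacy Analysis for Uniform Bids

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a digital goods auction, the seller announces the single price that maximises her revenue. Even when it is computed securely, this price discloses something about each bid. For $n$ independent bids that are uniform on $\{1,\dots,m\}$, Ah-Fat and Huth showed that the posterior min-entropy of one bid is $\log n+\mathcal O(1/m)$ when $n$ is 2 or 3. They conjectured the limit $\log n$ for every fixed $n$.

In the same model, we prove this conjecture, with an error of exact order $n/m$ uniformly for $2\le n\le m$. We then determine the entropy up to $o(1)$ as $n+m\to\infty$, with no relation imposed between $n$ and $m$. The formula involves Chernoff's distribution and an explicit function of $n/m$ that jumps at every positive rational. The entropy is always within four bits of $\log\min(n,m)$, and the worst asymptotic gap is exactly $\log_2 e$ bits. For $n^{1/3}\ll m\ll n$, we also find the leading term of the vanishing leakage.

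## 1 Introduction

Secure Multi-Party Computation (SMC) lets mutually distrustful parties evaluate a function while revealing only its value. That value depends on their inputs, so a participant may reasonably ask how much it gives away. Conditional min-entropy answers this question through the probability that an observer of the output guesses an input in one attempt. Evaluating it by enumeration is infeasible unless both the number of parties and the input domain are small.

Ah-Fat and Huth [1] addressed this difficulty for digital goods auctions with $n$ independent bids, uniform on $\{1,\dots,m\}$. Let $\mathrm H$ be the min-entropy of one bid given the sales price. They computed $\mathrm H$ exactly for two parties, and their main theorem states that $\mathrm H=\log 3+\mathcal O(1/m)$ for three. With numerical support for $n\le5$, they conjectured that $\mathrm H\to\log n$ for each fixed $n$.

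A short symmetry argument settles that conjecture, but it only gives the asymptotics when $m\gg n^2$. A market for a digital good may well have more buyers than price levels. Our aim is therefore an analysis, in the same model, that scales in both parameters. Logarithms are natural throughout.

We first show in Theorem 1 that, for all $n\ge2$ and $m\ge 1$,
$$\frac1n+\frac1{24m}\le e^{-\mathrm H}\le\frac1n+\frac{15}m .$$
Theorem 2 shows that the leakage $\log m-\mathrm H$ is $\mathcal O(\sqrt{m/n})$ for $n\ge m$, and that it is asymptotic to $\zeta(3/2)\sqrt{m/(2\pi n)}$ for $n^{1/3}\ll m\ll n$. Our main result, Theorem 3, states that as $n+m\to\infty$,
$$\mathrm H=\log n-\log \mathbb E\,g\!\left(\frac nm\,e^{(16/n)^{1/3}Z}\right)+o(1).$$
Here $Z$ has Chernoff's distribution, and $g$ is an explicit increasing function whose discontinuities are exactly the positive rationals. For example, $\mathrm H=\log n-\log(1+e/2)+o(1)$ when $n=m$.

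Section 2 reviews related works. Section 3 sets up the model and Section 4 the auction. Section 5 proves bounds for every auction size, and Section 6 treats auctions with many parties. Section 7 discusses the results and Section 8 concludes.

## 2 Related Works

Our problem comes from information flow, and our tools come from probability.

**Quantitative Information Flow.** Min-entropy leakage is developed in [2]. Ah-Fat and Huth applied such measures to SMC outputs [3] and obtained scalable formulas for three-party affine functions [4]. Their auction paper [1] is the closest work to ours, and we use its replacement lemma. Baccarini, Blanton and Zou [5] study the disclosure caused by averages, and mention the $n$-party auction case as a conjecture. We know of no later progress on it.

**Empirical Revenue Maximisation.** Lavi, Sattath and Zohar [6] and Deng et al. [7] consider the same pricing rule. They bound how far strategic bidders can move the price, whereas we need to count the bids that equal it.

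**Cube-Root Asymptotics.** Fluctuations of order $n^{-1/3}$ for empirical maximisers go back to Chernoff [8] and Kim and Pollard [9]. Tang, Banerjee and Kosorok [10] found a transition at grid spacing $n^{-1/3}$ in another estimation problem. Our Lemmas 6 and 7 use the standard methods of this area.

**Conditioned Random Walks.** Describing a walk conditioned to stay nonnegative through its ladder heights is classical [11, 12]. Paths constrained by a line of rational slope are studied in [13]. At slope one, our constraint is the one defining parking functions. Our value $g(1)=2$ agrees with the limit law $1+\mathrm{Poisson}(1)$ of Diaconis and Hicks [14] for the number of ones in a parking function.

## 3 Background

Let $n$ parties hold inputs $X_1,\dots,X_n$, and let $O=f(X_1,\dots,X_n)$ be made public. An attacker who sees only $O$ targets $X_1$. The vulnerability and the conditional min-entropy of this input are
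$$\mathrm V=\sum_o\max_x\mathbb P(X_1=x,\,O=o),\qquad \mathrm H=\mathrm H(X_1\mid O)=-\log \mathrm V .$$
All our results use the assumption made in [1].

**Assumption 1.** *The inputs are independent and uniform on $\{1,\dots,m\}$.*

In particular $\mathrm V\ge1/m$. We write $\lambda=n/m$, and we realise the inputs as $X_i=\lceil m\xi_i\rceil$ with $\xi_i$ independent and uniform on $(0,1)$. Constants in $\mathcal O(\cdot)$ are absolute. The symbols $\mathcal O_P$ and $o_P$ denote bounds in probability.

## 4 Digital Goods Auctions

Each input is a bid, and every buyer who bids at least the sales price buys one copy at that price. For $1\le p\le m$, put
$$N_p=|\{i:X_i=p\}|,\qquad S_p=|\{i:X_i\ge p\}|,\qquad R_p=pS_p .$$
As in [1], the output $O$ is the smallest maximiser of the revenue $R_p$. It is always one of the bids. We write $S=S_O$ and $L=m+1-O$.

**Lemma 1.** *Guessing $X_1=O$ is optimal, and $\mathrm V=\mathbb P(X_1=O)=\mathbb E[N_O]/n$.*

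*Proof.* We first recover the replacement property [1, Lemma 1]. Suppose $f(x_1,\dots,x_n)=o$, and replace $x_1$ by $o$. If $x_1\ge o$, then $R_o$ is unchanged and no revenue increases. If $x_1<o$, then $R_o$ increases by $o$ and no revenue increases by more. Either way, $o$ remains the smallest maximiser.

Hence $\mathbb P(X_1=x,O=o)$ is largest at $x=o$, and $\mathrm V=\mathbb P(X_1=O)$. By symmetry, $n\mathrm V=\sum_i\mathbb P(X_i=O)=\mathbb E N_O$. ∎

Symmetry also gives $\mathbb P(X_1=O,N_O=1)\le1/n$, while $X_1$ equals another bid with probability at most $(n-1)/m$. Thus $1/n\le \mathrm V\le1/n+(n-1)/m$, which proves the conjecture for fixed $n$. To let $n$ grow freely, we must understand the ties at the optimal price itself.

## 5 Multi-Party Auctions

### 5.1 Preliminaries

Under $\mathbb P_\rho$, let $\Pi_0=0,\Pi_1,\Pi_2,\dots$ be a random walk with Poisson steps of mean $\rho>0$. A *corridor* is an event $\{a_k\le\Pi_k\le b_k\text{ for all }k\ge1\}$, where $b_k=\infty$ is allowed. For two corridors, we write $B\preceq B'$ if $a_k\le a_k'$ and $b_k\le b_k'$ for all $k$.

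**Lemma 2.** *Let $\rho\le\rho'$ and $B\preceq B'$, with $\mathbb P_\rho(B)>0$ and $\mathbb P_{\rho'}(B')>0$. If $F\ge0$ is a nondecreasing function of finitely many $\Pi_k$, then $\mathbb E_\rho[F\mid B]\le\mathbb E_{\rho'}[F\mid B']$.*

*Proof.* We use Holley's inequality in the form given in [15]. If probability mass functions $\mu,\mu'$ on $\mathbb N^K$ satisfy
$$\mu(c\wedge c')\,\mu'(c\vee c')\ge\mu(c)\,\mu'(c')\quad\text{for all }c,c',$$
then $\mu'$ stochastically dominates $\mu$.

Keep only the first $K$ constraints of each corridor. The conditional law of $(\Pi_1,\dots,\Pi_K)$ is then proportional to $\rho^{c_K}\mathbf 1_B(c)\prod_k1/(c_k-c_{k-1})!$ on nondecreasing paths with $c_0=0$.

The factors $\rho^{c_K}$ and $\mathbf 1_B$ satisfy Holley's condition by hypothesis. At each step, the increments of $c\wedge c'$ and $c\vee c'$ lie between those of $c$ and $c'$ and have the same sum. The remaining factors therefore satisfy it by log-concavity of $1/j!$. Let $K\to\infty$ for bounded $F$, and then use monotone convergence. ∎

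For a slope $\beta>0$ and $0\le K\le\infty$, define
$$W_k=k\beta-\Pi_k,\qquad B_K(\beta)=\{W_k\le0\text{ for all }k\le K\}.$$
Call $j\ge0$ a *record time* if $W_j>W_i$ for all $0\le i<j$. Put
$$u_j(\rho,\beta)=\mathbb P_\rho(j\text{ is a record time},\ W_j\le1),\qquad U_K=\sum_{j=0}^Ku_j,\qquad U=\sum_{j\ge0}u_j .$$
Thus $u_0=1$. For $x>0$, we also put
$$\langle x\rangle=x+1-\lceil x\rceil\in(0,1],\qquad q(x)=\frac{e^{-x}x^{\lfloor x\rfloor}}{\lfloor x\rfloor!},\qquad A(x)=\sum_{k\ge1}\frac{q(kx)}k .$$
The number $q(x)$ is the largest atom of the Poisson law of mean $x$, and $\lceil x\rceil-1$ is a mode of that law. The function $q$ is continuous and decreasing. Stirling's formula gives $q(x)=(2\pi x)^{-1/2}(1+\mathcal O(1/x))$ for $x\ge1$. So $A$ is finite everywhere, and
$$A(x)=\kappa x^{-1/2}+\mathcal O(x^{-3/2})\quad(x\ge1),\qquad\text{where }\kappa=\frac{\zeta(3/2)}{\sqrt{2\pi}}. \tag{1}$$

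**Definition 1.** For $x>0$, let
$$g(x)=x\sum_{r\ge0}\frac1{r!}\sum_{\substack{k_1,\dots,k_r\ge1\\ \langle k_1x\rangle+\dots+\langle k_rx\rangle\le1}}\ \prod_{i=1}^r\frac{q(k_ix)}{k_i},$$
where the term $r=0$ of the outer sum is 1.

**Lemma 3.**

(a) *For finite $K$, we have $\mathbb P_\rho(\max_{k\le K}W_k\le1)\ge U_K\,\mathbb P_\rho(B_K(\beta))$.*

(b) *If $\rho>\beta$, then $\mathbb P_\rho(B_\infty(\beta))>0$ and $\mathbb E_\rho[\Pi_1\mid B_\infty(\beta)]=\rho U(\rho,\beta)\in[1,1+2\rho]$.*

(c) *We have $g(x)=xU(x,x)$. For $j\ge1$, we have $u_j\ge w_j:=\frac1j\mathbb P_\rho(\Pi_j=\lceil j\beta\rceil-1)$.*

(d) *Fix $\rho_0>0$. On $\{\rho\ge\rho_0,\ \beta>0\}$, the function $U$ is bounded and $U_K\to U$ uniformly. It is continuous in $\rho$, uniformly in $\beta$. It is continuous in $\beta$ at every irrational.*

*Proof.* (a) Decompose at the first time that the maximum is attained. The probability equals $\sum_{j\le K}u_j\mathbb P_\rho(B_{K-j})$, and $B_{K-j}\supseteq B_K$.

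(b) Here $W_k\to-\infty$, so there is almost surely a last record time. Decomposing at that time shows that $\mathbb P_\rho(B_\infty)>0$ and
$$\mathbb P_\rho(\sup_kW_k\le y)=U^{(y)}\,\mathbb P_\rho(B_\infty),$$
where $U^{(y)}$ is the expected number of record times with $W_j\le y$. We have $U^{(1)}=U$. The strong Markov property at the first record above 1 gives $U^{(2)}\le2U$.

Now apply the Poisson identity
$$\mathbb E_\rho[\Pi_1F(\Pi_1,\Pi_2,\dots)]=\rho\,\mathbb E_\rho F(\Pi_1+1,\Pi_2+1,\dots)$$
once and then twice. This gives
$$\phi:=\mathbb E_\rho[\Pi_1\mid B_\infty]=\rho U,\qquad \mathbb E_\rho[\Pi_1(\Pi_1-1)\mid B_\infty]=\rho^2U^{(2)}\le2\rho\phi .$$
By Jensen's inequality, $\phi^2-\phi\le2\rho\phi$. Finally, $\Pi_1\ge1$ on $B_\infty$.

(c) Let $\nu_k=\frac1k\mathbb P_\rho(W_k\in\cdot\,,W_k>0)$. The Spitzer–Baxter identity [11, Section XVIII.3], read coefficient by coefficient, states that for $j\ge1$,
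$$\mathbb P_\rho(j\text{ is a record time},\,W_j\in\cdot)=\sum_{r\ge1}\frac1{r!}\sum_{k_1+\dots+k_r=j}\nu_{k_1}*\dots*\nu_{k_r}.$$
On $(0,1]$, the measure $\nu_k$ is a single atom of mass $w_k$ at $\langle k\beta\rangle$. Therefore
$$u_j=\sum_{r\ge1}\frac1{r!}\sum_{k_1+\dots+k_r=j}w_{k_1}\cdots w_{k_r}\,\mathbf 1\Big\{\sum_i\langle k_i\beta\rangle\le1\Big\}. \tag{2}$$
The term $r=1$ is $w_j$. When $\rho=\beta=x$, we have $w_k=q(kx)/k$, and summing over $j$ gives Definition 1.

(d) Since $w_k\le q(k\rho_0)/k$, Equation (2) bounds $(u_j)$ by a fixed sequence with sum $e^{A(\rho_0)}$. This gives boundedness and uniform convergence, so it suffices to check continuity for each $u_j$. Coupling the first $j$ steps gives $|u_j(\rho,\beta)-u_j(\rho',\beta)|\le j|\rho-\rho'|$. The event defining $u_j$ depends on $\beta$ only through $\lceil\beta\rceil,\dots,\lceil j\beta\rceil$, and these are locally constant at irrationals. ∎

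**Lemma 4.** *The function $g$ is increasing, and it is discontinuous exactly at the positive rationals. We have $g(1)=2$ and $g(1+)=e$. For all $x>0$,*
$$1\le g(x)\le1+2x,\qquad g(x)\le e\max(1,x),\qquad g(x)=x+\kappa\sqrt x+\mathcal O(1).$$

*Proof.* By Lemma 3, $g(x)=\lim_{\rho\downarrow x}\mathbb E_\rho[\Pi_1\mid B_\infty(x)]$. This gives the first pair of bounds. By Lemma 2, it also shows that $g$ is nondecreasing. Continuity at irrationals follows from Lemma 3(d).

In Definition 1, we may keep only the terms $r\le1$, or drop the constraint. Hence
$$1+A(x)\le g(x)/x\le e^{A(x)} .$$
Together with (1), this yields the expansion for $x\ge1$. For $x\le1$ it follows from $g\le3$.

The Borel distribution gives the classical identity $A(1)=\sum_ke^{-k}k^{k-1}/k!=1$. At $x=1$, only the terms $r\le1$ are admitted, so $g(1)=2$. As $x\downarrow1$, every tuple is eventually admitted, so dominated convergence gives $g(1+)=e$. We deduce that $g(x)\le2$ for $x\le1$, and that $g(x)\le xe^{A(1)}=ex$ for $x\ge1$.

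It remains to show that $g$ jumps at $x=a/b$, for positive integers $a,b$. Take $\rho>\beta>x$, and split $B=B_\infty(x)$ into the corridors
$$B'=B\cap\{\Pi_b\ge a+1\},\qquad B''=B\cap\{\Pi_b=a\}.$$
The Markov property at time $b$ gives $\mathbb P_\rho(B''\mid B)\ge\mathbb P_\rho(\Pi_1=\Pi_b=a)$.

Write $\Pi_1=\min(\Pi_1,a)+(\Pi_1-a)^+$. Apply Lemma 2 to compare $B'$ with $B''$ for the first summand, and with the unconstrained walk for the second. Since $\Pi_1\le a$ on $B''$, we obtain
$$\mathbb E_\rho[\Pi_1\mid B']\ge\mathbb E_\rho[\Pi_1\mid B'']+\mathbb E_\rho(\Pi_1-a)^+ .$$
After rounding lower ends up to integers, we also have $B'\preceq B_\infty(\beta)$. Therefore
$$\rho U(\rho,\beta)-\rho U(\rho,x)\ge\mathbb E_\rho[\Pi_1\mid B']-\mathbb E_\rho[\Pi_1\mid B]\ge\mathbb P_\rho(\Pi_1=\Pi_b=a)\,\mathbb E_\rho(\Pi_1-a)^+ .$$
As $\rho\downarrow x$, the left side tends to $g(x+)-g(x)$ by Lemma 3(d), and the right side has a positive limit. ∎

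### 5.2 Deriving Estimates for the Ties at the Sales Price

Fix a pair $(p,s)$ that $(O,S)$ takes with positive probability, and let $\ell=m+1-p$. Define
$$\psi(p,s)=\mathbb E[N_O\mid O=p,\,S=s],\qquad\text{so that}\qquad n\mathrm V=\mathbb E\,\psi(O,S).$$

Given $S_p=s$, the vectors $(N_1,\dots,N_{p-1})$ and $(N_p,\dots,N_m)$ are independent multinomials. The conditions $R_y<ps$ for $y<p$ concern only the first vector. The condition $R_{p+k}\le ps$ reads
$$N_p+\dots+N_{p+k-1}\ge \frac{sk}{p+k}.$$
Poisson variables conditioned on their sum are multinomial. So, for every $\rho>0$,
$$\psi(p,s)=\mathbb E_\rho\Big[\Pi_1\ \Big|\ \Pi_k\ge\frac{sk}{p+k}\text{ for }1\le k<\ell,\ \ \Pi_\ell=s\Big]. \tag{3}$$
We now compare this curved corridor with straight ones.

**Lemma 5.**

(a) *We have $\psi(p,s)\ge s/\ell$ and $\psi(p,s)\ge1+(s-1)/(2\ell)$.*

(b) *If $\rho>\beta\ge s/(p+1)$, then $\psi(p,s)\,\mathbb P_\rho(\Pi_\ell\ge s)\le\rho U(\rho,\beta)$.*

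(c) *We have $\psi(p,s)\le g\big(\max\{s/(p+1),\,s/\ell\}\big)$.*

(d) *If $1\le K<\ell$, $\rho=s/\ell$ and $\beta=s/(p+K)$, then*
$$\psi(p,s)\ge\rho\Big(U_K(\rho,\beta)-\frac{K(K+3)}{\ell\,\mathbb P_\rho(B_K(\beta))}\Big).$$

*Proof.* Throw $s$ balls independently and uniformly into $\ell$ boxes, and let $C_k$ count those in the first $k$ boxes.

(a) Removing constraints from (3) and applying Lemma 2 gives $\psi\ge\mathbb EC_1=s/\ell$ and $\psi\ge\mathbb E[C_1\mid C_1\ge1]$. Given $C_1\ge1$, let $I$ be the index of the first ball in box 1. Its mass function is nonincreasing on $\{1,\dots,s\}$, so its mean is at most $(s+1)/2$. Each of the $s-I$ later balls lands in box 1 with probability $1/\ell$. This gives the second bound.

(b) Since $sk/(p+k)\le k\beta$, the corridor in (3) precedes $B_\infty(\beta)\cap\{\Pi_\ell\ge s\}$. Lemmas 2 and 3(b) give
$$\rho U(\rho,\beta)\ge\mathbb P_\rho(\Pi_\ell\ge s\mid B_\infty(\beta))\,\psi(p,s). \tag{4}$$
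By Lemma 2 again, this conditional probability is at least $\mathbb P_\rho(\Pi_\ell\ge s)$.

(c) Take $\beta=\max\{s/(p+1),s/\ell\}$. The conditional probability in (4) is then 1. Let $\rho\downarrow\beta$.

(d) For $k\le K$, we have $sk/(p+k)\ge k\beta$. Lemma 2 and symmetry between the balls give
$$\psi\ge\mathbb E[C_1\mid C_k\ge k\beta,\ k\le K]=\rho\,\frac{\mathbb P(C_k'+1\ge k\beta,\ k\le K)}{\mathbb P(C_k\ge k\beta,\ k\le K)},$$
where $C'$ is defined with $s-1$ balls.

Put $\varepsilon=K/\ell$. The laws $\mathrm{Bin}(s,\varepsilon)$ and $\mathrm{Poisson}(s\varepsilon)$ are within total variation distance $\varepsilon$ [16]. So are $\mathrm{Bin}(s-1,\varepsilon)$ and $\mathrm{Bin}(s,\varepsilon)$. Given the value at time $K$, the paths $C$, $C'$ and $\Pi$ up to that time have the same law. Up to time $K$, the laws of $C$ and $C'$ are thus within $\varepsilon$ and $2\varepsilon$ of the law of $\Pi$.

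Write $P=\mathbb P_\rho(B_K(\beta))$. Lemma 3(a) yields
$$\frac\psi\rho\ge\frac{U_KP-2\varepsilon}{P+\varepsilon}\ge U_K-\frac{(U_K+2)\varepsilon}P,$$
and $U_K\le K+1$. ∎

### 5.3 Uniform Bounds on the Input Vulnerability

Averaging these estimates over $(O,S)$ gives our first theorem.

**Theorem 1.** *Under Assumption 1, for all $n\ge2$ and $m\ge1$,*
$$\frac1n+\frac1{24m}\le \mathrm V\le\frac1n+\frac{15}m .$$

*Proof.* **Upper bound.** Clearly $\psi(p,1)=1$. Lemmas 4 and 5(c) therefore give
$$n\mathrm V\le1+2\,\mathbb E\Big[\frac SO\Big]+2\,\mathbb E\Big[\frac SL\mathbf 1_{S\ge2}\Big].$$

Let $k=\lfloor n/2\rfloor$, and let $\xi_{(k)}$ be the $k$-th largest of the $\xi_i$. It has law $\mathrm{Beta}(n-k+1,k)$, so $\mathbb E[1/\xi_{(k)}]=n/(n-k)$. Since $R_O\ge km\xi_{(k)}$ and $S/O=S^2/R_O$, we obtain
$$\mathbb E[S/O]\le\lambda\,\frac{n^2}{k(n-k)}\le\frac92\lambda .$$

Given $S_1,\dots,S_p$, the variable $S_{p+1}$ has law $\mathrm{Bin}\big(S_p,\frac{m-p}{m+1-p}\big)$. Hence
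$$M_p=\frac{S_p(S_p-1)}{(m+1-p)^2},\qquad 1\le p\le m,$$
is a nonnegative martingale with $M_1\le\lambda^2$. The maximal inequality gives $\mathbb P(\max_p\sqrt{M_p}\ge t\lambda)\le t^{-2}$, so $\mathbb E\max_p\sqrt{M_p}\le2\lambda$. When $S\ge2$, we have $S/L\le\sqrt{2M_O}$. Altogether,
$$n\mathrm V\le1+(9+4\sqrt2)\lambda\le1+15\lambda.$$

**Lower bound.** Lemma 5(a) gives $n\mathrm V\ge1+(\mathbb ES-1)/(2m)$. Since $S\ge R_{\lceil m/2\rceil}/m$, we have $\mathbb ES\ge n/4$.

If $S=1$, the highest bid exceeds twice the second highest. This forces $\xi_{(1)}>2\xi_{(2)}$, an event of probability $2^{1-n}\le1/2$. Thus $\mathbb ES-1\ge\max(1/2,\,n/4-1)\ge n/12$. ∎

**Corollary 1.** *For all $n,m\ge1$,*
$$\log\min(n,m)-\log16\le \mathrm H\le\log\min(n,m).$$
*For $2\le n\le m$, we have $\mathrm H=\log n-\Theta(n/m)$ with absolute constants.*

*Proof.* For $n\ge2$, combine Theorem 1 with $\mathrm V\ge1/m$. For $n=1$, we have $\mathrm H=0$. ∎

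The case $n=3$ contains the main theorem of [1]. Both conjectures of [1] follow as well: for fixed $n$, $\mathrm H\to\log n$, and the count $c_n(m)=m^n\mathrm V$ equals $m^n/n+\mathcal O(m^{n-1})$.

## 6 Auctions with Many Parties

### 6.1 Preliminaries

Sharper results require the location of the price. Let $h=(m+1)/2$, and let $T$ be the distance from $O$ to $\{\lfloor h\rfloor,\lceil h\rceil\}$. Put
$$Y_p=S_p-\lambda(m+1-p),\qquad D=\max_p|Y_p|,\qquad G=\{D\le n^{2/3}\},\qquad\chi=m^3/n .$$
The Dvoretzky–Kiefer–Wolfowitz inequality [17] gives $\mathbb P(D>y)\le2e^{-2y^2/n}$. Hence
$$\mathbb ED^2=\mathcal O(n),\qquad\mathbb P(G^c)\le2e^{-2n^{1/3}}. \tag{5}$$

**Lemma 6.** *On $G$, we have $T\le\sqrt2\,mn^{-1/6}$. Moreover, $\mathbb ET=\mathcal O(\min(\chi,\chi^{1/3}))$.*

*Proof.* We have $R_p=\lambda(h^2-(p-h)^2)+pY_p$. Let $p_*$ be the element of $\{\lfloor h\rfloor,\lceil h\rceil\}$ nearest to $O$. From $R_O\ge R_{p_*}$ we get
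$$\lambda T^2\le OY_O-p_*Y_{p_*}\le m|Y_O-Y_{p_*}|+TD .$$
The middle expression is also at most $2mD$, which proves the first claim.

Note that $T<m/2$. Move $k<m/2$ steps outwards from either central price. Up to sign, the increment of $Y$ is $J_k-k\lambda$, where $J_k$ counts the bids in $k$ consecutive price levels. The sequence $(J_k-k\lambda)/(1-k/m)$ is a martingale with second moment at most $2k\lambda$.

For an integer $1\le t\le m/2$, let $\Delta$ be the largest absolute increment over at most $2t$ outward steps. Doob's inequality gives $\mathbb E\Delta^2=\mathcal O(\lambda t)$. On $\{t\le T<2t\}$, we have $\lambda t^2\le m\Delta+2tD$. Hence
$$\mathbb P(t\le T<2t)=\mathcal O\Big(\frac{m^2\lambda t+t^2n}{\lambda^2t^4}\Big)=\mathcal O(\chi/t^3).$$
Summing over $t,2t,4t,\dots$ gives $\mathbb P(T\ge t)=\mathcal O(\min(1,\chi/t^3))$. Summing this over $t\ge1$ completes the proof. ∎

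Let $\mathbb B$ be a standard two-sided Brownian motion. The almost surely unique maximiser $Z$ of $\mathbb B(t)-t^2$ has *Chernoff's distribution*. It is symmetric, has a density, and has finite exponential moments of all orders [8, 18].

**Lemma 7.** *Suppose that $n\to\infty$ and $\lambda\to\lambda_0\in(0,\infty)$. For each fixed $K\ge0$,*
$$Z_{n,K}:=\Big(\frac n{16}\Big)^{1/3}\log\frac S{\lambda(O+K)}$$
*converges in distribution to $Z$.*

*Proof.* Let $F_n$ be the empirical distribution function of the $\xi_i$, and let $Q_n(\theta)=\theta(1-F_n(\theta))$. On $[(p-1)/m,p/m]$, we have $Q_n\le R_p/(nm)$. At $\theta_n=(O-1)/m$, we have $Q_n(\theta_n)\ge R_O/(nm)-1/m$. So $\theta_n$ maximises $Q_n$ up to an error $1/m=o(n^{-2/3})$. By Lemma 6, $t_n=n^{1/3}(\theta_n-\frac12)$ is tight.

Write $\alpha_n(\theta)=\sqrt n(F_n(\theta)-\theta)$. For $\theta=\frac12+tn^{-1/3}$,
$$n^{2/3}\big(Q_n(\theta)-Q_n(\tfrac12)\big)=-t^2-\tfrac12n^{1/6}\big(\alpha_n(\theta)-\alpha_n(\tfrac12)\big)-tn^{-1/6}\alpha_n(\theta).$$
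The process $\alpha_n$ can be coupled with a Brownian bridge to within $\mathcal O_P(n^{-1/2}\log n)$, uniformly on $[0,1]$ [19]. By Brownian scaling, the displayed process thus converges in distribution to $\frac12\mathbb B(t)-t^2$, uniformly on compact sets.

The argmax theorem [20, Theorem 3.2.2] states that, under such convergence to a continuous process with a unique maximiser, tight $o_P(1)$-approximate maximisers converge in distribution to that maximiser. By Brownian scaling again, $t_n$ converges in distribution to $4^{-1/3}Z$.

Finally, $S=\lambda L+\mathcal O_P(\sqrt n)$ by (5). Therefore
$$\log\frac S{\lambda(O+K)}=\log\frac L{O+K}+\mathcal O_P(n^{-1/2})=-4t_nn^{-1/3}+\mathcal O_P(n^{-1/2}).$$
The claim follows because $4\cdot4^{-1/3}=16^{1/3}$ and $Z$ is symmetric. ∎

### 6.2 Asymptotic Behaviour with More Parties than Prices

**Theorem 2.** *Under Assumption 1, for all $n\ge m$, we have $0\le\log m-\mathrm H=\mathcal O(\sqrt{m/n})$. If $m/n\to0$ and $m^3/n\to\infty$, then*
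$$\mathrm H=\log m-\Big(\frac{\zeta(3/2)}{\sqrt{2\pi}}+o(1)\Big)\sqrt{\frac mn}.$$

*Proof.* Finitely many pairs $(n,m)$ can be absorbed in the constant. We may thus take $n$ so large that $T\le m/4$ on $G$. Then $O,L\ge m/4$ on $G$.

**Upper bound.** Let $\gamma=\max\{S/(O+1),S/L\}$. Since $L-O-1=m-2O\le2T$, on $G$ we have
$$|S/L-\lambda|\le4D/m,\qquad0\le\gamma-S/L\le32\lambda T/m .$$
Off $G$, we use $\gamma\le n$. Note that $\lambda/m=\sqrt{\lambda/\chi}$. Equation (5) and Lemma 6 now give
$$\mathbb E|S/L-\lambda|+\mathbb E|\gamma-\lambda|=\mathcal O(\eta\sqrt\lambda),\qquad\eta=m^{-1/2}+\lambda^{-1/2}+\min(\chi^{1/2},\chi^{-1/6}). \tag{6}$$
Here $\eta\le3$, and $\eta\to0$ under the hypotheses of the second claim. By Lemmas 4 and 5(c) and Jensen's inequality,
$$n\mathrm V\le\mathbb E\gamma+\kappa\sqrt{\mathbb E\gamma}+\mathcal O(1)=\lambda+(\kappa+\mathcal O(\eta))\sqrt\lambda .$$
As $\log m-\mathrm H=\log(n\mathrm V/\lambda)$, this proves both upper bounds on the leakage.

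**Lower bound.** Suppose that $\lambda,\chi\to\infty$, and fix $K\ge1$. By (5) and Lemma 6, both $\rho=S/L$ and $\beta=S/(O+K)$ equal $\lambda+o_P(\sqrt\lambda)$. Also $\sqrt\lambda/L=\mathcal O_P(\chi^{-1/2})=o_P(1)$.

For deterministic $\rho,\beta=\lambda+o(\sqrt\lambda)$, the central limit theorem and Stirling's formula give
$$\mathbb P_\rho(B_K(\beta))\ge\mathbb P_\rho(\Pi_1\ge\beta)^K\to2^{-K},\qquad\sqrt\lambda\,w_j\to(2\pi j^3)^{-1/2}.$$
Lemmas 3(c) and 5(d) therefore imply
$$\frac{\psi(O,S)-S/L}{\sqrt\lambda}\ge\sum_{j=1}^K(2\pi j^3)^{-1/2}-o_P(1).$$
The left side is nonnegative by Lemma 5(a). So the lower limit of its expectation is at least the displayed sum. Using (6) and letting $K\to\infty$, we get $n\mathrm V\ge\lambda+(\kappa-o(1))\sqrt\lambda$. ∎

### 6.3 Asymptotic Behaviour in All Regimes

We can now state our main result.

**Theorem 3.** *Under Assumption 1, as $n+m\to\infty$ in any manner,*
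$$\mathrm H(X_1\mid O)=\log n-\log\Gamma(n,m)+o(1),\qquad\text{where }\ \Gamma(n,m)=\mathbb E\,g\!\left(\frac nm\,e^{(16/n)^{1/3}Z}\right).$$

*Proof.* We must show that $n\mathrm V/\Gamma\to1$. Passing to subsequences, we may assume that $\lambda\to\lambda_0\in[0,\infty]$. By Lemma 4, the integrand in $\Gamma$ lies between 1 and $1+2\lambda e^{3|Z|}$.

**Case 1: $\lambda_0=0$.** Then $\Gamma\to1$. Also $n\mathrm V\to1$, by Theorem 1 and the trivial case $n=1$.

**Case 2: $\lambda_0=\infty$.** Then $n\mathrm V/\lambda\to1$ by Theorem 2. Since $n\to\infty$ and $g(x)/x\to1$ as $x\to\infty$, dominated convergence gives $\Gamma/\lambda\to1$.

**Case 3: $0<\lambda_0<\infty$.** Since $\psi\le n$, Equation (5) shows that $G^c$ contributes $o(1)$ to $n\mathrm V$. By Lemma 6, $O/m$ and $S/n$ tend to $1/2$ uniformly on $G$. For fixed $K$, the ratios $S/L$, $S/O$ and $S/(O+K)$ thus tend to $\lambda_0$ uniformly on $G$.

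For a value $(p,s)$ of $(O,S)$ occurring on $G$, apply Lemma 5(b) with $\beta=s/p$ and $\rho=\lambda_0+\varepsilon$, where $\varepsilon>0$ is fixed. By Chebyshev's inequality, $\mathbb P_\rho(\Pi_\ell\ge s)\to1$ uniformly. Now let $\varepsilon\downarrow0$. As $U$ is continuous in $\rho$ uniformly in $\beta$, we get
$$\psi(O,S)\le g(S/O)+o(1)\quad\text{uniformly on }G. \tag{7}$$

Next apply Lemma 5(d). For large $n$, the probability appearing there is at least $\mathbb P_\rho(\Pi_1\ge\lambda_0+1)^K$, which is bounded away from zero. Lemma 3(d) then gives constants $\varepsilon_K$, tending to 0 as $K\to\infty$, such that for each fixed $K\ge1$,
$$\psi(O,S)\ge g\big(S/(O+K)\big)-\varepsilon_K-o(1)\quad\text{uniformly on }G. \tag{8}$$

Because $g$ is discontinuous, we compare (7) and (8) through their distributions. Put
$$\varphi_n(z)=\min\big\{g(\lambda e^{(16/n)^{1/3}z}),\ g(\lambda_0+1)\big\}.$$
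For fixed $K\ge0$ and large $n$, we have $g(S/(O+K))=\varphi_n(Z_{n,K})$ on $G$.

Since $Z$ has a continuous law, Lemma 7 implies that the distribution functions of $Z_{n,K}$ converge uniformly. Since $\varphi_n$ is monotone, its superlevel sets are half-lines. Integrating over the levels gives
$$|\mathbb E\varphi_n(Z_{n,K})-\mathbb E\varphi_n(Z)|\le g(\lambda_0+1)\sup_z|\mathbb P(Z_{n,K}\le z)-\mathbb P(Z\le z)|\to0 .$$
Dominated convergence gives $\mathbb E\varphi_n(Z)=\Gamma+o(1)$. Taking expectations in (7) and (8), we conclude that
$$\Gamma-\varepsilon_K-o(1)\le n\mathrm V\le\Gamma+o(1).$$
Let $K\to\infty$, and recall that $\Gamma\ge1$. ∎

At every rational ratio, the entropy thus undergoes a transition in a window of relative width $n^{-1/3}$.

**Corollary 2.** *Let $n,m\to\infty$ with $n/m\to\lambda_0\in(0,\infty)$.*

(a) *If $\lambda_0$ is irrational, then $n\mathrm V\to g(\lambda_0)$.*

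(b) *If $\lambda_0$ is rational and $(n/16)^{1/3}\log\frac n{\lambda_0m}\to\tau\in[-\infty,\infty]$, then*
$$n\mathrm V\to g(\lambda_0)+\big(g(\lambda_0+)-g(\lambda_0)\big)\,\mathbb P(Z\le\tau),$$
*where $g(\lambda_0+)>g(\lambda_0)$. In particular, $\mathrm H=\log n-\log(1+e/2)+o(1)$ for $n=m$.*

*Proof.* The argument of $g$ in $\Gamma$ tends to $\lambda_0$. In (b), it is eventually above $\lambda_0$ if $Z>-\tau$, and eventually below it if $Z<-\tau$. Each $u_j$ is left-continuous in $\beta$, because the ceilings $\lceil k\beta\rceil$ are. So $g$ is left-continuous by Lemma 3(d). Both claims now follow from Lemma 4, dominated convergence and the symmetry of $Z$. For $n=m$, we have $\tau=0$ and the limit is $(2+e)/2$. ∎

**Corollary 3.** *We have*
$$\limsup_{n+m\to\infty}\big(\log\min(n,m)-\mathrm H\big)=1 .$$

*Proof.* The quantity in brackets is $\log(n\mathrm V/\max(1,\lambda))$. It tends to 0 in Cases 1 and 2 above. In Case 3, Lemma 4 gives $\limsup\Gamma\le g(\lambda_0+)\le e\max(1,\lambda_0)$. For $n=m+\lceil m^{3/4}\rceil$, Corollary 2(b) applies with $\tau=\infty$ and gives $n\mathrm V\to e$. ∎

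## 7 Discussion

An attacker has two obvious strategies. Guessing the price succeeds with probability at least $1/n$, and guessing blindly succeeds with probability $1/m$. Lemma 1 shows that the first is optimal, so the attack needs no computation. Corollary 3 shows that, asymptotically, its success probability exceeds the larger of these two baselines by a factor of at most $e$. This factor is approached when buyers slightly outnumber price levels.

The uniform prior maximises the min-entropy leakage of a channel (see [21]). Our upper bounds on $\log m-\mathrm H$ therefore bound the leakage for any prior on the targeted bid, provided that the other bids remain uniform and all bids are independent.

Some questions remain open. The constant 15 in Theorem 1 has not been optimised, and we do not know whether $\min(n,m)\mathrm V\le e$ holds for every finite pair $(n,m)$. Theorem 3 comes with no rate of convergence. For $m=\mathcal O(n^{1/3})$, we bound the vanishing leakage but do not identify its leading term. Non-uniform priors for the other bidders, and attackers who know some of the bids, lie outside our model.

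## 8 Conclusion

For independent uniform bids, we extended the two- and three-party analysis of Ah-Fat and Huth to every number of parties and every input size. We proved their conjectures with an error of optimal order, and determined the posterior min-entropy up to $o(1)$ whenever either parameter is large. The proofs rest on one observation: the vulnerability counts the ties at the sales price, and these ties form the first step of a conditioned random walk.
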